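\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{{\mathbb R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lev}{{\mathcal L}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{assumption}{Assumption}

\begin{document}

\begin{frontmatter}

\title{Beyond smooth losses: a Reversible Controlled Mini-batch Algorithm with near-optimal epoch complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Controlled mini-batch algorithms set the learning rate of random reshuffling through a sufficient decrease test.
Their theory needs Lipschitz gradients and provides one stationary limit point, without a rate.
We introduce R-CMA, which applies the test to blocks of epochs and undoes a cut of the learning rate once the loss has fallen far enough.
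For coercive sums of tame functions, possibly nonsmooth and nonconvex, and for every order of the samples, its iterates converge to a single stationary point.
For any chosen $\nu>0$, it comes within distance $\delta$ of an $\eps$-stationary point in $C\eps^{-2-\nu}+\exp(C\log^{3/4}(1/\delta))$ epochs, where $C$ depends on the problem but is not used by the method.
No learning rate rule for reshuffling achieves an exponent below $2$ on this class.
For $C^1$ components that are not tame, the gradient still tends to zero.
\end{abstract}

\begin{keyword}
deep learning \sep random reshuffling \sep nonsmooth optimization \sep o-minimal structures
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Neural networks are usually trained by passing repeatedly through shuffled data and lowering the learning rate when the loss stalls.
The underlying problem is
\begin{equation}\label{eq:fw}
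\min_{w\in\R^n} f(w)=\sum_{p=1}^P f_p(w),
\end{equation}
where $f_p$ is the loss on the $p$-th mini-batch.
With ReLU activations or max-pooling, the components are neither differentiable nor weakly convex.

The controlled mini-batch framework \cite{cma} turns this practice into an algorithm with deterministic guarantees.
Its fast version F-CMA, due to Coppola, Papa, Amerini and Palagi \cite{fcma}, tests the running loss of each epoch of random reshuffling (RR).
When the test fails, it changes the learning rate, possibly after a line-search.
The main result \cite[Proposition 6]{fcma} states that at least one limit point is stationary, under coercivity, Lipschitz gradients and a bound on the gradients.
It gives neither a rate nor convergence of the iterates.
Moreover, the algorithm as printed needs a repair: in Section \ref{sec:examples} we give a problem that satisfies all its assumptions and on which it never leaves a nonstationary starting point.

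We propose a Reversible Controlled Mini-batch Algorithm (R-CMA).
It retains the RR iteration, the sufficient decrease test and the rejection of bad trial points.
It tests the true loss once per block of epochs and has no line-search.
In its place, a cut of the learning rate is undone if the loss later falls by a large multiple of the threshold that caused the cut.
Call a point \emph{$(\delta,\eps)$-stationary} if it lies within distance $\delta$ of a point with a generalized gradient of norm at most $\eps$ (see Section \ref{sec:assumptions}).
The following results hold for every sequence of permutations.
\begin{itemize}
\item For coercive sums of tame, locally Lipschitz functions, R-CMA reaches a $(\delta,\eps)$-stationary point within
\[
C\eps^{-2-4\kappa}+\exp\bigl(C\log^{3/4}(1/\delta)\bigr)
\]
epochs, where $\kappa>0$ is an arbitrarily small hyper-parameter (Theorem \ref{thm:main}).
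One run serves all pairs $(\delta,\eps)$, and the second term grows more slowly than every power of $1/\delta$.
\item The iterates have finite length and converge to a single stationary point. Their boundedness is not assumed. In $K$ epochs, $f$ is evaluated only $K^{o(1)}$ times.
\item The exponent $2$ cannot be lowered by any rule for the learning rate, the order and the rejections, even on smooth problems in one variable (Proposition \ref{prop:lower}).
\item For $C^1$ components, coercivity alone gives $\nabla f(w^k)\to0$ (Proposition \ref{prop:C1}). This strengthens the conclusion stated in \cite{fcma} and removes its other three assumptions.
\end{itemize}
The constant $C$ depends on the problem and is not explicit. The exponents do not depend on the problem or on its dimension.

Section \ref{sec:related} reviews earlier work.
Section \ref{sec:method} presents the method and its analysis.
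Section \ref{sec:examples} contains the lower bound and the example for F-CMA.

\section{Related Work}
\label{sec:related}

We group earlier results by the type of method and by the regularity they require.

\textbf{Controlled methods.}
The sufficient decrease test with rejection, applied to RR, comes from \cite{cma}.
That paper obtains a stationary limit point for coercive sums with Lipschitz gradients, at the price of evaluating $f$ in every epoch.
F-CMA \cite{fcma} reduces this cost and also lets the learning rate increase.
Waiting several epochs before a cut is the familiar reduce-on-plateau heuristic.
Stagewise geometric decay is known to accelerate subgradient methods on convex problems with error bounds \cite{yanglin}.

\textbf{Reshuffling methods.}
With Lipschitz gradients and an arbitrary order, $O(\eps^{-3})$ epochs give a gradient of norm at most $\eps$ \cite{nguyen}; see \cite{mishchenko} for random orders and \cite{pauwels} for an adaptive step size.
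Convergence of the iterates and rates under the Kurdyka--{\L}ojasiewicz inequality are proved in \cite{lmq}.
For weakly convex components, \cite{lzsl} obtains $O(\eps^{-4})$.
For general tame components, the guarantees in \cite{bp,pauwels,jll} are asymptotic.

\textbf{Subgradient methods on tame functions.}
Limit points of bounded subgradient sequences are stationary under standard step size conditions \cite{ddkl}.
The two results closest to ours concern $P=1$ and assume bounded iterates.
Lai and Song \cite{laisong} prove convergence of the whole sequence for steps of order $1/k$.
Chzhen and Schechtman \cite{cs} prove the rate $K^{-2/(3R+8)}$ for a squared gradient on nearby strata, where $R\le n$ is the rank of a stratification.
This means $O(\eps^{-(3R+8)})$ steps, again with a problem-dependent constant.
Both papers use Lipschitz stratifications and work in the same class of o-minimal structures as we do.

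\textbf{Goldstein-type methods.}
For general Lipschitz functions, the weaker Goldstein notion of stationarity costs $O(\delta^{-1}\eps^{-3})$ randomized oracle calls \cite{zhang}, and this is optimal \cite{kornowski}.
The deterministic bounds of \cite{konglewis} are also polynomial in $1/\delta$.
Nearly linear rates are known locally, under quadratic growth and further structure \cite{davisjiang}.
For the notion used here, no dimension-free bound holds uniformly over Lipschitz functions \cite{ks}.
Our result is consistent with these lower bounds because its constant depends on the problem.

To our knowledge, no earlier analysis of a mini-batch method on general tame sums gives a universal exponent in $\eps$ together with a subpolynomial dependence on $1/\delta$.
Our proof borrows the selection theorem of Fefferman and Shvartsman \cite{fs}, Young's estimate for Stieltjes sums \cite{young} and Kurdyka's argument for gradient inequalities \cite{kurdyka}.
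The idea of testing an iteration against a regular tangent field is suggested by Lipschitz stratifications \cite{parusinski} and by work on products of projections \cite{kkm}.

\section{Reversible Controlled Mini-batch Algorithm}
\label{sec:method}

We state the assumptions, estimate what RR does over a block of epochs, and then analyze the control.

\subsection{Initial assumptions}
\label{sec:assumptions}

Each component comes with a set-valued map $D_p$, and the oracle returns an arbitrary element of $D_p(w)$.
A \emph{block} consists of $N$ epochs at a constant learning rate, as in Algorithm \ref{alg:RR}.

\begin{algorithm}[ht]
\footnotesize
\caption{\texttt{RR}$(w,\zeta,N)$}
\label{alg:RR}
\begin{algorithmic}[1]
\STATE Set $x_0=w$
\FOR{$t=0,\dots,N-1$}
\STATE Choose any permutation $\pi$ of $\{1,\dots,P\}$ and set $y_0=x_t$
\STATE For $p=1,\dots,P$, set $y_p=y_{p-1}-\zeta g_p$ with $g_p\in D_{\pi(p)}(y_{p-1})$
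\STATE Set $x_{t+1}=y_P$
\ENDFOR
\STATE \textbf{Output} $x_N$
\end{algorithmic}
\end{algorithm}

We say that the epoch \emph{visits} the points $y_0,\dots,y_P$.

\begin{assumption}[Coercivity]\label{ass:coercive}
All sublevel sets of $f$ are compact.
\end{assumption}

\begin{assumption}[Tame components]\label{ass:tame}
Each $f_p$ is locally Lipschitz.
Each $D_p$ is locally bounded and has a closed graph and nonempty convex values.
For every absolutely continuous curve $y$ and almost every $t$,
\begin{equation}\label{eq:chain}
(f_p\circ y)'(t)=\langle g,y'(t)\rangle\qquad\text{for all } g\in D_p(y(t)).
\end{equation}
Over every ball, the graphs of $f_p$ and $D_p$ are definable in a fixed polynomially bounded o-minimal structure on the real field.
\end{assumption}

Thus $D_p$ is a conservative field for $f_p$ in the sense of \cite{bp}.
Assumption \ref{ass:tame} covers locally Lipschitz semialgebraic functions with their Clarke subdifferentials.
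It also covers networks built from ReLU, max-pooling and analytic operations such as softmax and cross-entropy, with the convexified backpropagation field.
For nonnegative losses, weight decay gives Assumption \ref{ass:coercive}.
Both assumptions are in force throughout this section, except in Proposition \ref{prop:C1}.

Put $D=\sum_pD_p$.
A point $w$ is \emph{stationary} if $0\in D(w)$.
It is \emph{$(\delta,\eps)$-stationary} if some $\bar w$ satisfies
\[
\|w-\bar w\|\le\delta,\qquad \dist(0,D(\bar w))\le\eps .
\]
When each $D_p$ is the Clarke subdifferential $\partial f_p$, we have $D=\partial f$ if $P=1$ or if the components are Clarke regular.
In general $D$ can be larger than $\partial f$, as is usual for mini-batch backpropagation \cite{bp}.

Fix the starting point $w^0$ and put $\Lev=\{f\le f(w^0)\}$.
Let $X$ be a closed ball containing all points within distance $1$ of $\{f\le f(w^0)+1\}$.
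Let $G\ge1$ bound the Lipschitz constants of the $f_p$ on $X$ and the norms of the elements of $D_p(X)$, and put $c_0=P^2G^2$.
Within an epoch contained in $X$, the point moves by at most $PG\zeta$ and $f$ changes by at most $c_0\zeta$.
We also fix a rational $\kappa\in(0,1/2)$ and put $\beta=1-\kappa$.
Constants may depend on these data, but never on the permutations or on the answers of the oracle.

We use four standard facts on definable sets \cite{vdd,vdm}. Only the last needs polynomial boundedness.
\begin{itemize}
\item[(O1)] Sets given by first-order formulas in definable objects are definable. A definable family of nonempty sets has a definable selection.
\item[(O2)] In a definable family of functions on intervals, each member $\chi$ is piecewise $C^1$ and monotone, with a uniformly bounded number of pieces. Hence $\int|\chi'|\le C\sup|\chi|$, where $C$ depends only on the family.
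\item[(O3)] In a definable family of planar sets, each member is a union of a uniformly bounded number of cells. A cell lies in a vertical line, or is a graph, or is an open band between two graphs. The functions involved are continuous and monotone on an interval (or infinite), and belong to finitely many definable families.
\item[(O4)] A definable function $\chi\ge0$ on $(0,t_0)$ either vanishes near $0$ or satisfies $\chi(t)\sim At^a$ as $t\downarrow0$, for some $A>0$ and $a\in\R$.
\end{itemize}
We also use the finiteness principle for Lipschitz selections \cite[Theorem 1.1]{fs}.
\begin{itemize}
\item[(FS)] For each $m$ there is $\Gamma\ge1$ with the following property. Let a map assign a nonempty compact convex subset of $\R^m$ to each point of a metric space. If its restriction to every set of at most $2^m$ points has a $\lambda$-Lipschitz selection, then it has a $\Gamma\lambda$-Lipschitz selection.
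\end{itemize}

\subsection{Decrease along a block}

No descent lemma is available for a single epoch.
We obtain one for blocks from the fact that a tame function is nearly homogeneous around any point at most scales.

For $a\in X$ and $r,h>0$, define the \emph{box}
\[
Q(a,r,h)=\{y\in X:\ \|y-a\|\le r,\ |f(y)-f(a)|\le h\}.
\]
A box $Q$ is \emph{$(\eta,q)$-conical} if there is a map $(W,\mu):Q\to\R^n\times\R^P$ such that, for all $y,z\in Q$, all $p$ and all $g\in D_p(y)$,
\begin{gather}
\langle g,\,y-a+W(y)\rangle=f_p(y)-f_p(a)+\mu_p(y),\label{eq:c1}\\
\|W(y)\|\le\eta r,\qquad \Bigl|\sum_p\mu_p(y)-(q-1)(f(y)-f(a))\Bigr|\le\eta h,\label{eq:c2}\\
\|(W,\mu)(y)-(W,\mu)(z)\|\le\eta\, r^{1-\beta}\|y-z\|^\beta.\label{eq:c3}
\end{gather}
Let $\omega\in\{0,\kappa\}$.
Pairs $(r_j,h_j)$, $j=1,\dots,M$, form an \emph{$\omega$-chain} if the numbers $T_j=r_j^2/h_j$ satisfy
\[
T_{j+1}\le\tfrac23T_j,\qquad h_{j+1}T_{j+1}^{-\omega}\le h_jT_j^{-\omega}.
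\]

\begin{lemma}[Long chains contain a conical box]\label{lem:cone}
For every $\eta\in(0,1)$ and $\omega\in\{0,\kappa\}$ there is $M$ with the following property.
For every $a\in X$ and every $\omega$-chain of length $M$, one of the boxes $Q(a,r_j,h_j)$ is $(\eta,q)$-conical for some $q\in[\omega,2]$.
\end{lemma}

\begin{proof}
\emph{Reduction to finitely many points.}
Let $\Gamma$ be the constant of (FS) in $\R^{n+P}$.
Given a box and $q$, call a tuple $(y_l)$ of $2^{n+P}$ points of the box an \emph{obstruction} if no vectors $(W_l,\mu_l)$ satisfy \eqref{eq:c1} and \eqref{eq:c2} at these points together with \eqref{eq:c3} for the constant $\eta/\Gamma$.
At each point, \eqref{eq:c1} and \eqref{eq:c2} define a compact convex set.
By (FS) for the metric $\|y-z\|^\beta$, a box without an obstruction is $(\eta,q)$-conical.

Parametrize boxes by $(T,b)\in(0,\infty)^2$, with $h=bT^\omega$ and $r=\sqrt{hT}$.
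Let $Z_a$ be the set of $(T,b)$ whose box has an obstruction for every $q\in[\omega,2]$.
These sets form a definable family.
Suppose that $Z_a$ contains a chain of length $M$. We show that $M$ is bounded.

\emph{A monotone curve in $Z_a$.}
Let $m$ bound the number of cells in (O3), and assume $M>m$.
Some cell contains two chain points $(T_-,b_-)$ and $(T_+,b_+)$ with $b_-\le b_+$ and $T_+/T_-\ge(3/2)^{M/m-1}$.
This cell contains the graph of a continuous nondecreasing function $b(T)$ on $[T_-,T_+]$:
\begin{itemize}
\item If the cell is a graph, its monotone defining function works, because $b_-\le b_+$.
\item If it is a band $u<b<v$ with $u$ nondecreasing, take $u$ plus a small positive constant.
\item If it is such a band with $u$ nonincreasing, take the constant $b_-$. Indeed $u(T)\le u(T_-)<b_-<\min\{v(T_-),v(T_+)\}\le v(T)$.
\end{itemize}
These functions belong to finitely many definable families, which do not depend on $M$.

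Along this curve $r$ is strictly increasing, so we use it as the parameter.
It ranges over an interval $[r_-,r_+]$ with $r_+/r_-\ge(T_+/T_-)^{1/2}$.
Except at finitely many points, the number $e=d\log h/d\log T$ exists and is at least $\omega$. Therefore
\[
q(r):=\frac{r\,h'(r)}{h(r)}=\frac{2e}{1+e}\in[\omega,2].
\]
By (O1), we can choose an obstruction $(y_l(r))$ for $q(r)$, definably in $r$ and in all the parameters.

\emph{Differentiating the obstruction.}
Write $Y(y)=(y,f_1(y),\dots,f_P(y))$ and
\[
U_l(r)=\frac{Y(y_l(r))-Y(a)}{r},\qquad V_l(r)=\frac{f(y_l(r))-f(a)}{h(r)}.
\]
Consider the following finite list of functions: the coordinates of the $U_l$, the $V_l$, and $|\chi|^{1-\beta}$ for every coordinate $\chi$ of every difference $U_l-U_{l'}$.
They are definable and uniformly bounded.
By (O2), the sum of the absolute values of their derivatives has integral at most $C$, where $C$ is independent of $a$, $M$ and the chain.
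So on a set of $r$ of positive measure, every function $\psi$ in the list satisfies
\[
r|\psi'(r)|\le\xi:=\frac{2C}{\log(r_+/r_-)}.
\]
Choose such an $r$ at which all the functions involved are differentiable, \eqref{eq:chain} holds along every $y_l$, and each $\chi$ is either nonzero or locally zero. Put
\[
(W_l,\mu_l)=r^2U_l'(r)=r\,(Y\circ y_l)'(r)-\bigl(Y(y_l(r))-Y(a)\bigr).
\]
Then $y_l-a+W_l=ry_l'$, so \eqref{eq:c1} is the chain rule \eqref{eq:chain}.
Next, $\|W_l\|\le\sqrt n\,\xi r$, and
\[
\sum_p\mu_{l,p}-(q-1)(f(y_l)-f(a))=r(f\circ y_l)'-q(f(y_l)-f(a))=h\,rV_l'
\]
has absolute value at most $\xi h$.
Finally, each coordinate $\chi$ of $U_l-U_{l'}$ satisfies $|\chi|\le G\|y_l-y_{l'}\|/r$. Hence
\[
r^2|\chi'|\le\frac{\xi r|\chi|^\beta}{1-\beta}\le\frac{G\xi}{1-\beta}\,r^{1-\beta}\|y_l-y_{l'}\|^\beta .
\]
As $M\to\infty$, $\xi$ tends to zero uniformly.
For large $M$ the tuple $(y_l(r))$ is therefore not an obstruction, a contradiction.
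\end{proof}

For the rest of this subsection, consider a block with learning rate $\zeta>0$ that visits only points of $X$.
An \emph{interval} is a set of integers $J=[s,t]$ with $0\le s<t\le N$. We write $|J|=t-s$ and
\[
d(J)=\max_{u,v\in J}\|x_u-x_v\|,\qquad
\Theta_B(J)=\max_{u,v\in J}|f(x_u)-f(x_v)|+B|J|^\kappa .
\]
The points visited during $J$ are those of the epochs $s,\dots,t-1$.
A number $B\ge c_0\zeta$ is a \emph{rise bound} on an interval $I$ if
\[
f(x_t)-f(x_s)\le B(t-s)^\kappa\qquad\text{for all }[s,t]\subseteq I.
\]
In that case, the values $f(x_u)$ on $J=[s,t]\subseteq I$ lie between $f(x_t)-B|J|^\kappa$ and $f(x_s)+B|J|^\kappa$. Consequently
\begin{equation}\label{eq:theta}
\Theta_B(J)\le f(x_s)-f(x_t)+3B|J|^\kappa .
\end{equation}

The next lemma tracks the distance from the center of a conical box.

\begin{lemma}[Motion in a conical box]\label{lem:test}
There is $C_1\ge1$, depending only on $P$, $G$ and $\kappa$, with the following property.
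Let $B$ be a rise bound on $I=[s,t]$, and let $A\ge1$ satisfy
\begin{equation}\label{eq:A}
d(J)^2\le A\zeta|J|\Theta_B(J)\qquad\text{for all }J\subseteq I.
\end{equation}
Put $S=(A\zeta|I|\Theta_B(I))^{1/2}$.
\begin{itemize}
\item[i)] For each $v\in I$, the points visited during $I$ lie in $Q(x_v,2S,\Theta_B(I))$.
\item[ii)] If they lie in an $(\eta,q)$-conical box $Q(a,r,h)$ with $r\ge S$, then
\begin{multline}\label{eq:test}
\Bigl|\tfrac12\|x_t-a\|^2-\tfrac12\|x_s-a\|^2+q\zeta\sum_{u=s}^{t-1}\bigl(f(x_u)-f(a)\bigr)\Bigr|\\
\le C_1\eta\,rS+\zeta|I|\,(\eta h+C_1\zeta).
\end{multline}
\end{itemize}
\end{lemma}

\begin{proof}
Part i) follows from $d(I)\le S$, $PG\zeta\le S$ and $c_0\zeta\le B|I|^\kappa$.

For part ii), put $\ell=|I|$.
A step from $y$ along $g\in D_p(y)$ changes $\frac12\|\cdot-a\|^2$ by $-\zeta\langle g,y-a\rangle+\frac12\zeta^2\|g\|^2$. By \eqref{eq:c1},
\[
\langle g,y-a\rangle=f_p(y)-f_p(a)+\mu_p(y)-\langle g,W(y)\rangle .
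\]
In epoch $u$, replace $y$ by $x_u$ on the right, keeping $g$.
By \eqref{eq:c3}, the error is at most $C(\zeta+\eta r^{1-\beta}\zeta^\beta)$.
Each component occurs once in the epoch, and the vectors $-\zeta g$ add up to $x_{u+1}-x_u$.
Summing and using \eqref{eq:c2}, we bound the left side of \eqref{eq:test} by
\[
|\Sigma|+\zeta\ell(\eta h+C\zeta)+C\eta r^{1-\beta}\zeta^{1+\beta}\ell,
\qquad \Sigma=\sum_{u=s}^{t-1}\langle W(x_u),x_{u+1}-x_u\rangle .
\]
We have $S^2\ge\zeta^2\ell^{1+\kappa}$ and $(1+\kappa)(1+\beta)\ge2$.
So the last term is at most $C\eta r^{1-\beta}S^{1+\beta}\le C\eta rS$.

We bound $\Sigma$ by the dyadic form of Young's argument.
Let $\mathcal P_0=\{I\}$.
Obtain $\mathcal P_{m+1}$ from $\mathcal P_m$ by splitting each interval of length at least $2$ into two halves that share an endpoint and whose lengths differ by at most $1$.
Splitting $J=[u,u'']$ at $u'$ changes the left-endpoint Riemann sum by $\langle W(x_{u'})-W(x_u),x_{u''}-x_{u'}\rangle$. Thus
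\[
|\Sigma|\le\eta rS+\eta r^{1-\beta}\sum_{m:\,2^m<\ell}\ \sum_{J\in\mathcal P_m}d(J)^{1+\beta}.
\]
For $2^m<\ell$, the partition $\mathcal P_m$ has at most $2^m$ intervals, each of length at most $2^{1-m}\ell$.
Summing \eqref{eq:theta} over them gives
$\sum_{J\in\mathcal P_m}\Theta_B(J)\le6\cdot2^{m(1-\kappa)}\Theta_B(I)$.
By \eqref{eq:A}, it follows that $\sum_{J\in\mathcal P_m}d(J)^2\le12\cdot2^{-m\kappa}S^2$.
H\"older's inequality now yields
\[
\sum_{J\in\mathcal P_m}d(J)^{1+\beta}
\le2^{m(1-\beta)/2}\bigl(12\cdot2^{-m\kappa}S^2\bigr)^{(1+\beta)/2}
\le12\cdot2^{-m\kappa\beta/2}S^{1+\beta}.
\]
This is summable in $m$, so $|\Sigma|\le C\eta rS$.
\end{proof}

We now show that the hypotheses on $A$ and $B$ always hold with uniform constants.

\begin{proposition}[Block estimates]\label{prop:block}
There are $A_0\ge1$ and $B_0\ge c_0$ such that, for every block visiting only points of $X$, the number $B=B_0\zeta$ is a rise bound on $[0,N]$ and \eqref{eq:A} holds there with $A=A_0$.
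\end{proposition}

\begin{proof}
Call an interval \emph{extremal} for a function of intervals if none of its subintervals has a larger value.

\emph{Step 1: there is $A_0$ such that \eqref{eq:A} holds with $A=A_0$ whenever $B$ is a rise bound on $I$.}
Put $\eta=1/(32C_1)$ and $A_1=16(3+C_1)$.
Take $M$ from Lemma \ref{lem:cone} with $\omega=0$, and set $A_0=4^MA_1$. Define
\[
\alpha(J)=\frac{d(J)^2}{\zeta|J|\Theta_B(J)}.
\]
Since $d(J)\le PG\zeta|J|$, we have $\alpha(J)\le|J|$.
If $|J|\ge2$, one half $J'$ of $J$ has $d(J')\ge d(J)/2$.
It satisfies $\alpha(J')\ge\alpha(J)/4$ and $|J'|\le\frac23|J|$.

Suppose that a maximizer $J_1$ of $\alpha$ among the subintervals of $I$ has $\alpha(J_1)>A_0$.
Let $J_{j+1}$ maximize $\alpha$ among the subintervals of $J_j'$.
This gives extremal intervals $J_1\supset\dots\supset J_M$, with $\alpha(J_j)$ nonincreasing and larger than $A_1$.
Pick $v\in J_M$ and put
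\[
a=x_v,\qquad r_j=2d(J_j),\qquad h_j=\Theta_B(J_j).
\]
Here $T_j=4\zeta\alpha(J_j)|J_j|$, so these pairs form a $0$-chain.
One of the boxes, belonging to $J=J_j$ say, is $(\eta,q)$-conical with $q\in[0,2]$.

By extremality, \eqref{eq:A} holds on $J$ with $A=\alpha(J)$, and then $S=d(J)$.
By Lemma \ref{lem:test}i), the box contains the points visited during $J$.
Some $u\in J$ has $\|x_u-a\|\ge S/2$.
Applying \eqref{eq:test} to the interval with endpoints $u$ and $v$, we get
\[
\frac{S^2}{8}\le2C_1\eta S^2+(3+C_1)\zeta|J|\Theta_B(J)=\frac{S^2}{16}+\frac{(3+C_1)S^2}{\alpha(J)} .
\]
Hence $\alpha(J)\le A_1$, a contradiction.

\emph{Step 2: the rise bound.}
Fix $\lambda\in(0,1/2]$ with $\lambda^\kappa\le\kappa/8$.
Choose a new $\eta\in(0,1)$ and a number $B_1\ge2c_0/\lambda$ such that
\begin{equation}\label{eq:choice}
(4C_1A_0+2)\eta+C_1/B_1<\kappa^2/24 .
\end{equation}
Take $M$ from Lemma \ref{lem:cone} with $\omega=\kappa$, and set $B_0=(2/(\kappa\lambda))^MB_1$.
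For $J=[s,t]$, put $b(J)=(f(x_t)-f(x_s))/|J|^\kappa$. Note that $b(J)\le c_0\zeta|J|$.

Let $J=[s,t]$ be extremal for $b$, with $B=b(J)>B_1\zeta$.
Put $\ell=|J|$ and $H=B\ell^\kappa$.
Then $\ell\ge2/\lambda$, and $B$ is a rise bound on $J$.
Using this bound on $[s,u]$ and $[u,t]$, together with $1-(1-x)^\kappa\ge\kappa x$, we obtain
\begin{equation}\label{eq:profile}
\kappa H\,\frac{u-s}{\ell}\le f(x_u)-f(x_s)\le H\Bigl(\frac{u-s}{\ell}\Bigr)^\kappa\qquad(u\in J).
\end{equation}
In particular $\Theta_B(J)=2H$, and the initial part $J'=[s,s+\lfloor\lambda\ell\rfloor]$ has $b(J')\ge\kappa\lambda B/2$.

Suppose that a maximizer $J_1$ of $b$ has $b(J_1)>B_0\zeta$.
Let $J_{j+1}$ maximize $b$ among the subintervals of the initial part $J_j'$.
This gives extremal intervals $J_1\supset\dots\supset J_M$, with $b(J_j)$ nonincreasing and larger than $B_1\zeta$.
Pick $v\in J_M'$, so that $v$ lies in every $J_j'$, and put $a=x_v$.

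By Step 1, Lemma \ref{lem:test} applies on $J_j$ with $B=b(J_j)$, $A=A_0$ and $S_j^2=2A_0\zeta\ell_jH_j$.
Put $r_j=2S_j$ and $h_j=2H_j$.
Then $T_j=4A_0\zeta\ell_j$, and $h_jT_j^{-\kappa}$ is proportional to $b(J_j)$.
So these pairs form a $\kappa$-chain, and one of the boxes is $(\eta,q)$-conical with $q\ge\kappa$.
We drop its index and write $J=[s,t]$.

By \eqref{eq:profile}, $f(a)-f(x_s)\le\kappa H/8$.
Also by \eqref{eq:profile}, the numbers $f(x_u)-f(x_s)$ with $v\le u<t$ are nonnegative, and at least $\lfloor\ell/2\rfloor\ge\ell/3$ of them are at least $\kappa H/2$. Therefore
\[
\sum_{u=v}^{t-1}\bigl(f(x_u)-f(a)\bigr)\ge\kappa H\ell\Bigl(\frac16-\frac18\Bigr)=\frac{\kappa H\ell}{24}.
\]
Apply \eqref{eq:test} on $[v,t]$ and discard $\frac12\|x_t-a\|^2\ge0$. This gives
\[
\frac{\kappa^2}{24}\,\zeta\ell H\le4C_1A_0\eta\,\zeta\ell H+\zeta\ell(2\eta H+C_1\zeta).
\]
Since $H>B_1\zeta$, this contradicts \eqref{eq:choice}.
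So $B_0\zeta$ is a rise bound, and Step 1 completes the proof.
\end{proof}

\subsection{Convergence of R-CMA}

A small radius $\delta$ requires a small learning rate.
Keeping such a rate throughout the descent would cost a power of $1/\delta$ epochs, so the method must be able to return to larger rates.

Iteration $k\ge1$ of R-CMA (Algorithm \ref{alg:RCMA}) uses
\begin{equation}\label{eq:par1}
N=2^k,\qquad L=\lceil k^{2/3}\rceil,\qquad \rho=2^L,\qquad \eps_k=N^{-(1-\kappa)/2}.
\end{equation}
It has $L$ \emph{levels}. Level $i$ has a threshold $\tau_i$, a slope $\sigma_i$ and a learning rate $\zeta_i$:
\begin{equation}\label{eq:par2}
\tau_i=\rho^{-i},\qquad \sigma_i=k^i\eps_k,\qquad \zeta_i=\frac{\tau_i}{N\sigma_i^2}.
\end{equation}
We suppress their dependence on $k$. Note that
\begin{equation}\label{eq:par3}
\zeta_iN^\kappa\le\tau_i\le2^{-L},\qquad \tau_L\le2^{-k^{4/3}},\qquad \sigma_L=\eps_k^{1-o(1)}\quad(k\to\infty).
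\end{equation}

\begin{algorithm}[ht]
\footnotesize
\caption{\texttt{R-CMA}}
\label{alg:RCMA}
\begin{algorithmic}[1]
\STATE \textbf{Input} $w^0\in\R^n$ and a rational $\kappa\in(0,1/2)$
\FOR{$k=1,2,\dots$}
\STATE Define the parameters by \eqref{eq:par1}--\eqref{eq:par2}, and set $w=w^{k-1}$, $i=1$
\WHILE{$i\le L$}
\STATE Compute $\widetilde w=\texttt{RR}(w,\zeta_i,N)$ and $f(\widetilde w)$
\IF{$f(\widetilde w)\le f(w)-\tau_i$}
\STATE Set $w=\widetilde w$
\STATE If $f(w)\le\phi_j$ for some $j<i$, set $i$ to the least such $j$
\ELSE
\STATE Set $\phi_i=f(w)-\rho^2\tau_i$, and then $i=i+1$
\ENDIF
\ENDWHILE
\STATE Set $w^k=w$
\ENDFOR
\end{algorithmic}
\end{algorithm}

A block has three possible outcomes:
\begin{itemize}
\item[a)] it is accepted and the level is kept;
\item[b)] it is accepted, the loss reaches a stored target $\phi_j$, and the method returns to the larger learning rate $\zeta_j$ (Step 8);
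\item[c)] it is rejected, a target is stored, and the learning rate is cut (Step 10).
\end{itemize}
Every iteration ends with a block from $w^k$ that is rejected at level $L$.
For smooth components, this already gives the following result.

\begin{proposition}[R-CMA well-defined; the $C^1$ case]\label{prop:C1}
Under Assumption \ref{ass:coercive}, iteration $k$ uses at most $(L+1)\bigl(1+(f(w^0)-\min f)/\tau_L\bigr)$ blocks, and all accepted points lie in $\Lev$.
If the $f_p$ are $C^1$ and $D_p=\{\nabla f_p\}$, then $\nabla f(w^k)\to0$, without Assumption \ref{ass:tame}.
\end{proposition}

\begin{proof}
Each accepted block lowers $f$ by at least $\tau_L$, and an iteration has at most $L$ consecutive rejections. This proves the first claim.

For the second, consider the last block of iteration $k$.
We have $\zeta_LN\le2^{k-k^{4/3}}\to0$.
For large $k$, the block therefore stays in $X$, within distance $PG\zeta_LN$ of $w^k$.
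By uniform continuity of the gradients on $X$,
\[
\widetilde w-w^k=-\zeta_LN\bigl(\nabla f(w^k)+o(1)\bigr),
\]
and hence $f(w^k)-f(\widetilde w)=\zeta_LN(\|\nabla f(w^k)\|^2+o(1))$.
The block is rejected, so this is less than $\tau_L=\zeta_LN\sigma_L^2$.
The claim follows from $\sigma_L\to0$.
\end{proof}

We return to tame components. The analysis has three steps:
\begin{itemize}
\item[i)] bound the motion of accepted and rejected blocks (Lemma \ref{lem:outcomes});
\item[ii)] show that, at any time, only boundedly many cuts have been followed by a large decrease (Lemma \ref{lem:stale});
\item[iii)] deduce that an iteration uses only $N^{o(1)}$ blocks (Proposition \ref{prop:count}).
\end{itemize}
Below, ``for large $k$'' means beyond an index that depends only on the data. Put $C_2=A_0(1+3B_0)$.

\begin{lemma}[Accepted and rejected blocks]\label{lem:outcomes}
For large $k$, every block visits only points of $X$.
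Consider a block at level $i$ from $w$ to $\widetilde w$.
\begin{itemize}
\item[i)] If it is accepted, then $\|\widetilde w-w\|\le C_2(f(w)-f(\widetilde w))/\sigma_i$.
\item[ii)] If it is rejected, then Lemma \ref{lem:test} applies on $[0,N]$ with $S\le C_2\tau_i/\sigma_i$, and all visited points lie in $Q(w,2C_2\tau_i/\sigma_i,C_2\tau_i)$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:par3}, for large $k$ we have $B_0\zeta_iN^\kappa\le1$ and $PG\zeta_i\le1$.
If the first $t$ epochs stay in $X$, Proposition \ref{prop:block} gives $f(x_t)\le f(w^0)+1$.
The next epoch then stays within distance $1$ of $x_t$, and hence in $X$.
The first claim follows by induction.

Put $\Delta=f(w)-f(\widetilde w)$ and $\Theta=\Theta_{B_0\zeta_i}([0,N])$.
By \eqref{eq:theta} and \eqref{eq:par3},
\[
\Theta\le(1+3B_0)\max\{\Delta,\tau_i\}.
\]
Proposition \ref{prop:block} then gives
\[
\|\widetilde w-w\|^2\le S^2=A_0\zeta_iN\Theta\le C_2\,\frac{\tau_i\max\{\Delta,\tau_i\}}{\sigma_i^2}.
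\]
The case $\Delta\ge\tau_i$ gives i). The case $\Delta<\tau_i$, with Lemma \ref{lem:test}i), gives ii).
\end{proof}

Consider the start of a block at level $i$, with current point $w$.
For $j<i$, let $z_j$ be the starting point of the latest rejected block of level $j$, and put $\Delta_j=f(z_j)-f(w)$.
The level increases only through rejections, and by one at a time.
So every block after that rejection has had a level larger than $j$.
Step 8 ensures $f(w)>\phi_j$, that is,
\begin{equation}\label{eq:active}
0\le\Delta_j<\rho^2\tau_j\qquad(j<i).
\end{equation}
We call the cut $j$ \emph{stale} if $\Delta_j\ge\rho\tau_j$.
This means that RR stalled at $z_j$, although $z_j$ lies well above $w$ and the descent between them was steep.
The next lemma shows that this can happen at only boundedly many scales around $w$.

\begin{lemma}[Few cuts are stale]\label{lem:stale}
There is a constant $M$ such that, for large $k$, fewer than $2M$ cuts are stale at the start of any block.
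\end{lemma}

\begin{proof}
Take $M$ from Lemma \ref{lem:cone} with $\eta=\kappa/8$ and $\omega=\kappa$.
For large $k$ we have $\rho\ge\max\{k^4,2C_2\}$.
Let $j$ be stale and put
\[
r_j=\frac{3C_2\Delta_j}{k\sigma_j},\qquad h_j=2\Delta_j .
\]
The accepted blocks leading from $z_j$ to $w$ have slopes $\sigma_{i'}\ge k\sigma_j$.
Summing Lemma \ref{lem:outcomes}i) over them gives $\|z_j-w\|\le r_j/3$.

Now let $x_0,\dots,x_N$ be the block rejected at $z_j$.
By Lemma \ref{lem:outcomes}ii) and $\tau_j\le\Delta_j/\rho$, it visits only points of $Q(w,r_j,h_j)$.
It also satisfies $S\le r_j$ and $f(x_u)-f(w)\ge\Delta_j/2$ for all $u$. Moreover,
\[
\bigl|\tfrac12\|x_N-w\|^2-\tfrac12\|x_0-w\|^2\bigr|\le r_jS
\le\frac{3C_2^2\Delta_j\tau_j}{k\sigma_j^2}=\frac{3C_2^2}{k}\,\zeta_jN\Delta_j .
\]
Suppose that this box is $(\eta,q)$-conical with $q\ge\kappa$.
Divide \eqref{eq:test} by $\zeta_jN\Delta_j$ and use $\zeta_j\le\tau_j\le\Delta_j/\rho$. We get
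\[
\frac\kappa2\le\frac{3(1+C_1)C_2^2}{k}+\frac\kappa4+\frac{C_1}{\rho},
\]
which is false for large $k$.
So no stale cut has such a conical box.

It remains to extract a chain.
If $j$ and $j'\ge j+2$ are stale, then \eqref{eq:active} gives
\[
\Delta_{j'}/\Delta_j\le\rho^{1-(j'-j)}\le\rho^{-(j'-j)/2}.
\]
Up to factors independent of $j$, the number $T_j=r_j^2/h_j$ equals $\Delta_j/\sigma_j^2$, and $h_jT_j^{-\kappa}$ equals $\Delta_j^{1-\kappa}\sigma_j^{2\kappa}$.
Hence $T_{j'}\le T_j/\rho$, and
\[
\frac{h_{j'}T_{j'}^{-\kappa}}{h_jT_j^{-\kappa}}\le\bigl(\rho^{-(1-\kappa)/2}k^{2\kappa}\bigr)^{j'-j}\le1 .
\]
If $2M$ cuts were stale, every second one would give a $\kappa$-chain of length $M$. This contradicts Lemma \ref{lem:cone} with $a=w$.
\end{proof}

\begin{proposition}[Number of blocks]\label{prop:count}
There is $C$ such that iteration $k$ uses at most $2^{Ck^{2/3}}$ blocks.
\end{proposition}

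\begin{proof}
By Proposition \ref{prop:C1}, it suffices to treat large $k$.
We may thus assume $f(w^0)-\min f\le\rho^2$.

A \emph{phase of level $i$} is a maximal run of consecutive blocks of the iteration whose levels are at least $i$.
Its \emph{own} blocks are those of level $i$, and its \emph{children} are the phases of level $i+1$ that it contains.
The whole iteration is the only phase of level $1$.

Consider two consecutive own blocks of a phase of level $i$.
If the first is accepted, $f$ drops by at least $\tau_i$ between their starting points.
If it is rejected, a child follows and ends with $f(w)\le\phi_i$, so $f$ drops by at least $\rho^2\tau_i$.
On the other hand, at the start of any block of the phase, $f$ has dropped by at most $\rho^3\tau_i$ since the phase began.
For $i\ge2$ this is \eqref{eq:active} with $j=i-1$, and for $i=1$ it follows from $\rho^3\tau_1=\rho^2$.
So a phase has at most $\rho^3+1$ own blocks, and at most as many children.

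Identify a phase of level $i$ by a sequence $(n_1,\dots,n_{i-1})$.
Here $n_j$ is the rank, in time order, of the enclosing phase of level $j+1$ among the children of the enclosing phase of level $j$.
Suppose that $j\ge2$ and $n_j\ge2$.
Then an earlier child of that phase of level $j$ has lowered $f$ by at least $\rho^2\tau_j=\rho\tau_{j-1}$.
That phase began at $z_{j-1}$, so the cut $j-1$ is stale.

By Lemma \ref{lem:stale}, and allowing for $n_1$, at most $2M$ entries of the sequence differ from $1$.
Specifying their positions and values, we find at most $(L(\rho^3+1))^{2M}$ phases of each level.
Every block is an own block of one phase.
The number of blocks is therefore at most $(L(\rho^3+1))^{2M+1}\le2^{Ck^{2/3}}$.
\end{proof}

The last ingredient consists of two inequalities of {\L}ojasiewicz type.
The second is known \cite{kurdyka,bp}, and we include its short proof.
Let $\mathbb B(w,\delta)$ denote the closed ball, and put $D^\delta(w)=\sum_p\conv D_p(\mathbb B(w,\delta))$.

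\begin{lemma}[{\L}ojasiewicz inequalities]\label{lem:loj}
\leavevmode
\begin{itemize}
\item[i)] There are $C,a>0$ with the following property. For all small $\delta$, all $w\in\Lev$ and all $v\in D^\delta(w)$, there are $\bar w\in\Lev$ and $\bar v\in D(\bar w)$ with $\|(w,v)-(\bar w,\bar v)\|\le C\delta^a$.
\item[ii)] For each $f^*\in f(\Lev)$ there are $C>0$ and $\vartheta\in(0,1)$ such that
\begin{equation}\label{eq:KL}
|f(y)-f^*|^\vartheta\le C\dist(0,D(y))
\end{equation}
for all $y\in\Lev$ with $f(y)$ close enough to $f^*$.
\end{itemize}
\end{lemma}

\begin{proof}
i) For $\delta\in[0,1]$, let $E_\delta=\{(w,v):w\in\Lev,\ v\in D^\delta(w)\}$, and let $\chi(\delta)$ be the supremum over $E_\delta$ of the distance to the compact set $E_0$.
By Carath\'eodory's theorem, $\chi$ is definable.
The $D_p$ are bounded on $X$, with closed graphs and convex values.
So any sequence of points of $E_\delta$ with $\delta\to0$ has a limit point in $E_0$.
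Thus $\chi(\delta)\to0$, and (O4) gives the claim.

ii) For $c\in f(\Lev)$, let $e(c)$ be the minimum of $\|v\|$ over all $y\in\Lev$ with $f(y)=c$ and all $v\in D(y)$.
Choose minimizers $(y(c),v(c))$ definably.
By \eqref{eq:chain}, for almost every $c$,
\[
1=\langle v(c),y'(c)\rangle\le e(c)\|y'(c)\|.
\]
By (O2), $1/e$ is integrable.
On each side of $f^*$ on which $e$ is defined, (O4) gives $e(c)\sim A|c-f^*|^{a'}$ with $A>0$.
Integrability forces $a'<1$, and \eqref{eq:KL} follows.
\end{proof}

We can now prove the main result.
Let $K_k$ be the total number of epochs in iterations $1,\dots,k$, including those of rejected blocks.

\begin{theorem}[Global convergence and complexity of R-CMA]\label{thm:main}
Let Assumptions \ref{ass:coercive} and \ref{ass:tame} hold.
There is $C$, depending only on the $f_p$, the $D_p$, $w^0$ and $\kappa$, such that the following holds for all permutations and all answers of the oracle.
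\begin{itemize}
\item[a)] For all $\eps,\delta\in(0,1/2)$ there is $k$ with
\[
K_k\le C\eps^{-2-4\kappa}+\exp\bigl(C\log^{3/4}(1/\delta)\bigr)
\]
such that $w^k,w^{k+1},\dots$ are all $(\delta,\eps)$-stationary.
\item[b)] The first $k$ iterations evaluate $f$ at most $\exp(C\log^{2/3}K_k)$ times.
\item[c)] The accepted points form a sequence of finite length, and $w^k$ converges to a stationary point $w^*$.
If \eqref{eq:KL} holds at $f^*=f(w^*)$ with exponent $\vartheta\in(0,1)$, then
\[
f(w^k)-f^*\le K_k^{-\frac{1-\kappa}{2\vartheta}+o(1)},\qquad
\|w^k-w^*\|\le K_k^{-\frac{(1-\kappa)(1-\vartheta)}{2\vartheta}+o(1)} .
\]
\end{itemize}
\end{theorem}

\begin{proof}
By Proposition \ref{prop:count},
\begin{equation}\label{eq:K}
2^k\le K_k\le2^{k+Ck^{2/3}} .
\end{equation}
Apart from $f(w^0)$, the method evaluates $f$ once per block. Proposition \ref{prop:count} and $k\le\log_2K_k$ give b).

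Let $k$ be large and consider the last block of iteration $k$. It starts at $w^k$ and is rejected at level $L$.
By Lemma \ref{lem:outcomes}ii) and \eqref{eq:par3}, it stays within distance
\[
\delta_k:=2C_2\tau_L/\sigma_L\le2C_2\,2^{-k^{4/3}/2}
\]
of $w^k$.
The vector $v=(x_0-x_N)/(\zeta_LN)$ is the sum over $p$ of the average of the $N$ vectors used for component $p$.
Hence $v\in D^{\delta_k}(w^k)$, and $\|v\|\le S/(\zeta_LN)\le C_2\sigma_L$.
By Lemma \ref{lem:loj}i), there is $\bar w^k\in\Lev$ with
\begin{equation}\label{eq:near}
\|w^k-\bar w^k\|\le C2^{-ak^{4/3}/2},\qquad \dist(0,D(\bar w^k))\le\eps_k^{1-o(1)},
\end{equation}
where the $o(1)$ term depends only on the data.

The first bound is at most $\delta$ for all $k\ge C\log^{3/4}(1/\delta)$.
Fix $b$ with $2/(1-\kappa)<b<2+4\kappa$, which is possible because $\kappa<1/2$.
The second bound is at most $\eps$ for all $k\ge b\log_2(1/\eps)+C$.
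Taking the least $k$ that meets both conditions and using \eqref{eq:K} proves a).

The values $f(w^k)$ decrease to some $f^*\in f(\Lev)$.
By \eqref{eq:KL} at $\bar w^k$, by \eqref{eq:near} and by Lipschitz continuity,
\[
f(w^k)-f^*\le\eps_k^{1/\vartheta-o(1)}.
\]
By Lemma \ref{lem:outcomes}i), the accepted moves of iteration $k+1$ have total length at most
\[
C_2\,\frac{f(w^k)-f^*}{\eps_{k+1}}\le\eps_k^{1/\vartheta-1-o(1)}.
\]
Since $\vartheta<1$ and $\eps_k$ decays geometrically, these lengths are summable.
So $w^k$ converges to some $w^*$, with $\|w^k-w^*\|\le\eps_k^{1/\vartheta-1-o(1)}$.
The graph of $D$ is closed, so \eqref{eq:near} gives $0\in D(w^*)$.
Finally, \eqref{eq:K} gives $\eps_k=K_k^{-(1-\kappa)/2+o(1)}$, which proves c).
\end{proof}

In particular, for every fixed $m>0$, R-CMA finds an $(\eps^m,\eps)$-stationary point in $O(\eps^{-2-4\kappa})$ epochs.
If the components are also $C^1$ and $D_p=\{\nabla f_p\}$, then (O4), applied to the modulus of continuity, shows that $\nabla f$ is H\"older continuous on $X$.
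The same number of epochs then gives $\|\nabla f(w^k)\|\le\eps$.

\subsection{Hyper-parameters}

The only hyper-parameter is $\kappa$.
A smaller value improves the exponent in Theorem \ref{thm:main}, and may enlarge the constant.
The method needs no Lipschitz constant, {\L}ojasiewicz exponent or target accuracy.
In addition to what RR stores, it keeps the point $w$, its loss and at most $L$ scalar targets.
The schedule \eqref{eq:par1}--\eqref{eq:par2} was chosen for the asymptotic analysis, and we make no claim about its empirical performance.

\section{Worst-case examples}
\label{sec:examples}

The first example shows that the exponent $2$ cannot be improved by a better control.
By a \emph{reshuffling scheme} we mean any method that starts each epoch from $w^0$ or from the end point of an earlier epoch, with any order and any learning rate in $(0,1]$.
These choices may use full knowledge of the problem.
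R-CMA is such a scheme. Methods with momentum or extrapolation are not.

\begin{proposition}[Lower bound]\label{prop:lower}
For every odd $m\ge3$ there is a problem with $n=1$, $P=2$ and Lipschitz gradients that satisfies Assumptions \ref{ass:coercive} and \ref{ass:tame} and has the following property.
For $w^0=1$ and all $\eps\in(0,64^{-m}]$, every reshuffling scheme needs at least $16^{-m}\eps^{-2+1/m}$ epochs to produce an $(\eps,\eps)$-stationary end point.
\end{proposition}

\begin{proof}
Let $\chi(u)$ be the projection of $u$ onto $[-1/4,1/4]$.
Define piecewise polynomial components by $f_1(0)=f_2(0)=0$ and
\[
f_1'=1-\chi,\qquad f_2'=\chi+\chi^m-1 .
\]
Then $f'=\chi^m$, so $f$ is coercive.
The function $f_1'\ge1/2$ is nonincreasing, and $f_2'\le-1/2$ is nondecreasing.

Let an epoch with learning rate $\zeta$ go from $u$ through $y$ to $u^+$.
If $f_1$ comes first, then $y\le u-\zeta/2$. Otherwise $y\ge u+\zeta/2$.
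In both cases, the derivative of the second component at $y$ is smaller than at $u$ by at least $|\chi(y)-\chi(u)|$. Thus
\[
u^+\ge u-\zeta\chi(u)^m+\zeta|\chi(y)-\chi(u)| .
\]
For $u\ge1/8$, this gives $u^+\ge1/16$.
For $0\le u\le1/8$, we have $|\chi(y)-\chi(u)|\ge\zeta/8$, so
\[
u^+\ge u-\zeta u^m+\zeta^2/8\ge u-2u^{2m},
\]
and the right side is increasing in $u$ on this interval.

Put $\xi=4\eps^{1/m}\le1/16$.
We have shown that $u^+\ge\min\{u,\xi\}-2\xi^{2m}$ for all $u\ge0$.
Reaching a point that is at most $\xi/2$ therefore takes at least $\xi^{1-2m}/4=16^{-m}\eps^{-2+1/m}$ epochs.
Every $(\eps,\eps)$-stationary point is at most $\eps^{1/m}+\eps\le\xi/2$.
\end{proof}

The second example explains why we changed the algorithm of \cite{fcma}.
The running loss has a bias of order $\zeta$, which is the order of the decrease that F-CMA tests for.
We refer to the pseudocode in the arXiv version of November 2024.

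\begin{proposition}[F-CMA can stall]\label{prop:stall}
There is a problem satisfying Assumptions 1--4 of \cite{fcma} on which F-CMA never leaves a nonstationary starting point, for any permutations and any initial learning rate $\zeta^0\le1/2$.
\end{proposition}

\begin{proof}
Let $H(t)=t^2/2$ for $|t|\le1$ and $H(t)=|t|-1/2$ otherwise. Take
\[
f_1(w)=2H(w+2),\qquad f_2(w)=H(w-2),\qquad w^0=0 .
\]
Both components are nonnegative and coercive, with bounded Lipschitz derivatives, so the four assumptions hold.
On $[-1,1]$ their slopes are $2$ and $-1$, and so $f'(0)=1$.

In either order, an epoch from $0$ with $\zeta\le1/2$ has running loss $\tilde f=f(0)+2\zeta>f(w^0)$.
The test at Step 6 of F-CMA therefore fails.
If Step 10 is executed, it sets $\alpha^k=0$.
Otherwise the line-search fails its initial test and returns $0$, and Step 14 sets $\alpha^k=0$.
In both cases the point is unchanged and the learning rate decreases.
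By induction, $w^k=0$ for all $k$.
\end{proof}

\section{Conclusions and future works}

A sufficient decrease test with reversible cuts makes reshuffling converge on coercive tame sums, without smoothness and for every order of the samples.
Its complexity in $\eps$ is within an arbitrarily small power of the best possible for reshuffling schemes, and its complexity in $1/\delta$ is subpolynomial.
Three questions remain open: whether the loss $4\kappa$ in the exponent can be removed, whether the dependence on $\delta$ can be made logarithmic, and how large the constants are for specific architectures.

\begin{thebibliography}{99}
\footnotesize

\bibitem{cma} R. Seccia, C. Coppola, G. Liuzzi, L. Palagi, Convergence of ease-controlled random reshuffling gradient algorithms under Lipschitz smoothness, arXiv:2212.01848.

\bibitem{fcma} C. Coppola, L. Papa, I. Amerini, L. Palagi, Beyond adaptive gradient: Fast-Controlled Minibatch Algorithm for large-scale optimization, arXiv:2411.15795.

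\bibitem{yanglin} T. Yang, Q. Lin, RSG: Beating subgradient method without smoothness and strong convexity, J. Mach. Learn. Res. 19 (2018).

\bibitem{nguyen} L. M. Nguyen, Q. Tran-Dinh, D. T. Phan, P. H. Nguyen, M. van Dijk, A unified convergence analysis for shuffling-type gradient methods, J. Mach. Learn. Res. 22 (2021).

\bibitem{mishchenko} K. Mishchenko, A. Khaled, P. Richt\'arik, Random reshuffling: Simple analysis with vast improvements, NeurIPS (2020).

\bibitem{pauwels} E. Pauwels, Incremental without replacement sampling in nonconvex optimization, arXiv:2007.07557.

\bibitem{lmq} X. Li, A. Milzarek, J. Qiu, Convergence of random reshuffling under the Kurdyka--{\L}ojasiewicz inequality, arXiv:2110.04926.

\bibitem{lzsl} X. Li, Z. Zhu, A. M.-C. So, J. D. Lee, Incremental methods for weakly convex optimization, arXiv:1907.11687.

\bibitem{bp} J. Bolte, E. Pauwels, Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning, Math. Program. 188 (2021).

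\bibitem{jll} C. Josz, L. Lai, X. Li, Proximal random reshuffling under local Lipschitz continuity, arXiv:2408.07182.

\bibitem{ddkl} D. Davis, D. Drusvyatskiy, S. Kakade, J. D. Lee, Stochastic subgradient method converges on tame functions, Found. Comput. Math. 20 (2020).

\bibitem{laisong} L. Lai, M. Song, On the diameter of subgradient sequences in o-minimal structures, arXiv:2511.06868.

\bibitem{cs} E. Chzhen, S. Schechtman, On convergence rates of subgradient descent on semialgebraic functions, arXiv:2604.17060.

\bibitem{zhang} J. Zhang, H. Lin, S. Jegelka, S. Sra, A. Jadbabaie, Complexity of finding stationary points of nonconvex nonsmooth functions, ICML (2020).

\bibitem{kornowski} G. Kornowski, The complexity of finding stationary points in nonsmooth nonconvex optimization, arXiv:2609.17780.

\bibitem{konglewis} S. Kong, A. S. Lewis, The cost of nonconvexity in deterministic nonsmooth optimization, Math. Oper. Res. 49 (2024).

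\bibitem{davisjiang} D. Davis, L. Jiang, A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth, arXiv:2205.00064.

\bibitem{ks} G. Kornowski, O. Shamir, Oracle complexity in nonsmooth nonconvex optimization, J. Mach. Learn. Res. 23 (2022).

\bibitem{fs} C. Fefferman, P. Shvartsman, Sharp finiteness principles for Lipschitz selections, Geom. Funct. Anal. 28 (2018), arXiv:1801.00325.

\bibitem{young} L. C. Young, An inequality of the H\"older type, connected with Stieltjes integration, Acta Math. 67 (1936).

\bibitem{kurdyka} K. Kurdyka, On gradients of functions definable in o-minimal structures, Ann. Inst. Fourier 48 (1998).

\bibitem{parusinski} A. Parusi\'nski, Lipschitz stratification of subanalytic sets, Ann. Sci. \'Ec. Norm. Sup\'er. 27 (1994).

\bibitem{kkm} B. Kirchheim, E. Kopeck\'a, S. M\"uller, Do projections stay close together?, J. Math. Anal. Appl. 350 (2009).

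\bibitem{vdd} L. van den Dries, Tame Topology and O-minimal Structures, Cambridge University Press, 1998.

\bibitem{vdm} L. van den Dries, C. Miller, Geometric categories and o-minimal structures, Duke Math. J. 84 (1996).

\end{thebibliography}

\end{document}
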